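\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp thresholds on the order for consistency of the MLE\\
under location-scale mixtures with a structural parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li, Liu and Pu proved that the maximum likelihood estimator (MLE) is
strongly consistent in location-scale mixtures with a common scale and a fixed
number of components. We let the fitted number $m_n$ of components grow with the
sample size, and find exactly when their theorem remains true for each of their
four examples. The necessary and sufficient condition is $m_n=o(\log n)$ for
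normal components, $m_n=o(n^{1/(\nu+1)})$ for $t_\nu$ components, and
$\limsup 4\pi^2m_n/\log^2 n\le1$ for logistic and extreme-value components.
In the last two cases the ratio of the MLE of the scale to the true scale is
$\min\{1,\log^2n/(4\pi^2m_n)\}+o(1)$ almost surely. The condition $m_n=o(\log n)$
is sufficient for every bounded self-decomposable density with a polynomial tail
bound. Neither the locations nor the scale are restricted to a compact set.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a density of the form
\begin{equation}\label{model}
g_{\Psi,\sigma}(x)=\int_\R f_\sigma(x-\mu)\,d\Psi(\mu),\qquad
f_\sigma(x)=\sigma^{-1}f(x/\sigma).
\end{equation}
The component density $f$ is known. The mixing distribution $\Psi$ and the common
scale $\sigma>0$, called the structural parameter, are unknown. The true mixing
distribution has finitely many atoms, and we fit the model by maximum likelihood
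with at most $m$ atoms. The number $m$ is the order of the fitted model.

For fixed $m$, consistency is well understood. The classical results of
\citet{KW} and \citet{Redner} apply when the scale, or the whole component
parameter, is confined to a compact set. \citet{Chen} removed this restriction
for normal components. \citet{Liu} removed it for a general $f$ and checked their
conditions for the normal, logistic, extreme-value and $t$ densities. Their
theorem covers every estimator whose log-likelihood falls short of that of the
true parameter by at most a constant. For unequal scales subject to a constraint
or a penalty, again with $m$ fixed, see \citet{TT}, \citet{Tanaka} and \citet{CH}.

When no bound on the true order is known, it is natural to let $m=m_n$ grow with
$n$. This cannot be done freely. For each of the four densities above, $f$ is
itself a location mixture of $f_s$ for every $s<1$, so the scale is not
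identifiable in the limiting model. The closest result we know that allows a
growing order is that of \citet{WY}. They give uniform rates for a moment
estimator in normal mixtures with bounded means, an unknown common variance and
order $O(\log n/\log\log n)$. \citet{Bui} finds the multivariate minimax rates for
fixed order, and \citet{BLRH} study posterior contraction in infinite mixtures
with a common scale. For normal mixtures with known scale, \citet{PW} show that
the nonparametric MLE has $O(\log n)$ atoms under subgaussian mixing, and
\citet{MWY} determine, up to constant factors, the number of atoms needed to
approximate a mixture. To our knowledge, the range of orders for which maximum
likelihood recovers $(\Psi,\sigma)$ has not been determined.

This paper finds the exact range of validity of the theorem of \citet{Liu} for
their four densities, and describes what the MLE does beyond it. Section 2 states
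the results. Section 3 proves those that hold for general $f$. Section 4 derives
the thresholds for the four examples, and Section 5 lists what remains open.
Three technical proofs are given in the Appendix.

\section{Main results}

Let $\cP$ be the set of distributions on $\R$, and $\cP_m$ the set of those with
at most $m$ atoms. The true parameter $(\Psi_0,\sigma_0)$ is fixed,
$\Psi_0\in\cP_{m_0}$, and $g_0=g_{\Psi_0,\sigma_0}$. Throughout, $(m_n)$ is a
nonrandom sequence of integers with
\[
m_0\le m_n=o(n).
\]
Put
\[
\ell_n(\Psi,\sigma)=\sum_{i=1}^n\log g_{\Psi,\sigma}(X_i),\qquad
\cL_n(\Psi,\sigma)=\ell_n(\Psi,\sigma)-\ell_n(\Psi_0,\sigma_0).
\]
The MLE $(\hat\Psi,\hat\sigma)$ is any maximizer of $\ell_n$ over
$\cP_{m_n}\times(0,\infty)$. The word \emph{eventually} will mean ``almost surely,
for all sufficiently large $n$''. As in \citet{Liu}, mixing distributions are
compared through their distribution functions by
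$D(\Psi_1,\Psi_2)=\int|\Psi_1(\mu)-\Psi_2(\mu)|e^{-|\mu|}d\mu$. We study the
following property of the sequence $(m_n)$.

\begin{itemize}
\item[(S)] If an estimator $(\bar\Psi,\bar\sigma)\in\cP_{m_n}\times(0,\infty)$
eventually satisfies $\cL_n(\bar\Psi,\bar\sigma)\ge-c_0$ for some constant $c_0$,
then $D(\bar\Psi,\Psi_0)\to0$ and $\bar\sigma\to\sigma_0$ almost surely.
\end{itemize}
Property (S) implies strong consistency of the MLE, for which $c_0=0$.
Theorem 1 of \citet{Liu} gives (S) for a constant sequence $m_n=m$ under four
conditions.
\begin{itemize}
\item[C1.] Distinct points of $\cP_m\times(0,\infty)$ give distinct distributions
in \eqref{model}.
\item[C2.] $\int|\log g_0|\,g_0<\infty$.
\item[C3.] $f(x)\le\min\{v_0,v_1|x|^{-\beta}\}$ for all $x$, where $v_0,v_1>0$ and
$\beta>1$.
\item[C4.] $f$ is continuous.
\end{itemize}

Our first result needs some more notation. Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$
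and $h(\Psi,\sigma)=h(g_{\Psi,\sigma},g_0)$. For $0<\eta\le1$ put
\[
F_\eta(x)=\sup_{|a|<\eta,\ |b|<\eta}f(e^bx+a),\qquad
\omega(\eta)=\int F_\eta-1 .
\]
The function $F_\eta$ is lower semicontinuous, and under C3 it is bounded by a
multiple of $(1+|x|)^{-\beta}$. The density $f$ is \emph{self-decomposable} if for
each $s\in(0,1)$ there is a distribution $H_s$ with $f=f_s*H_s$. Such a law is
unimodal \citep[Theorem 53.1]{Sato}, and we always take a unimodal version of its
density.

\begin{theorem}\label{general}
Assume C3.
\begin{itemize}
\item[(a)] There is a constant $C$ such that eventually, for all
$\Psi\in\cP_{m_n}$ and all $\sigma>0$,
\[
\cL_n(\Psi,\sigma)\le-\frac n2h^2(\Psi,\sigma)+C\{n\,\omega(1/n)+m_n\log n\}.
\]
If $f$ is unimodal, the term $n\,\omega(1/n)$ can be omitted.
\item[(b)] If $m_n=m$ is constant, C1 holds and $f$ is continuous almost
everywhere, then (S) holds.
\item[(c)] If $f$ is self-decomposable and $m_n=o(\log n)$, then (S) holds.
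\end{itemize}
\end{theorem}

Part (b) contains the theorem of \citet{Liu}. The next two theorems are the main
results. They concern the following densities and critical orders $r_n$.
\[
\begin{array}{lll}
\hline
\text{component} & f(x) & r_n\\ \hline
\text{normal} & (2\pi)^{-1/2}e^{-x^2/2} & \log n\\
\text{logistic} & e^x/(1+e^x)^2 & \log^2n/(4\pi^2)\\
\text{extreme-value} & \exp(-x-e^{-x}) & \log^2n/(4\pi^2)\\
t_\nu,\ \nu>0 & C_\nu(1+x^2/\nu)^{-(\nu+1)/2}\quad & n^{1/(\nu+1)}\\ \hline
\end{array}
\]
For these densities the MLE eventually exists; see Section 4.

\begin{theorem}\label{exact}
Let $f$ be the logistic or the extreme-value density. Then
\begin{equation}\label{limit}
\frac{\hat\sigma}{\sigma_0}-\min\Big\{1,\frac{\log^2n}{4\pi^2m_n}\Big\}
\longrightarrow0\quad\text{almost surely}.
\end{equation}
Moreover, property (S) and strong consistency of the MLE are each equivalent to
\[
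\limsup_{n\to\infty}\frac{m_n}{\log^2n}\le\frac1{4\pi^2}.
\]
\end{theorem}

\begin{theorem}\label{order}
Let $f$ be the normal or the $t_\nu$ density. Then (S) holds if and only if
$m_n=o(r_n)$. If $m_n/r_n\to\infty$, then $\hat\sigma\to0$ almost surely.
\end{theorem}

The thresholds do not depend on the true parameter. The normal case shows that
$o(\log n)$ cannot be enlarged in Theorem \ref{general}(c).

\section{Proofs}

After rescaling we may and do take $\sigma_0=1$. The letters $c$ and $C$ denote
positive constants that can change from line to line. They may depend on $f$,
$\Psi_0$ and quantities declared to be fixed. We write $Z$ for a variable with
density $f$, $\phi$ for its characteristic function, and $\phi_\Lambda$ for the
characteristic function of a distribution $\Lambda$. The measures with densities
$g$ and $g_0$ are denoted by $G$ and $G_0$. We often use
\begin{equation}\label{sets}
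\big|\sqrt{G(J)}-\sqrt{G_0(J)}\big|\le h(g,g_0)\quad\text{for Borel sets }J,
\end{equation}
and, for probability densities, $\|g-g_0\|_1\le2h(g,g_0)$.

\subsection{Some useful lemmas}

We recall some facts about a self-decomposable $f$
\citep[Sections 15 and 24]{Sato}. Both $f$ and $H_s$ are infinitely divisible
with absolutely continuous L\'evy measures. In particular
$|\phi(t)|\ge e^{-C(1+t^2)}$. The law $H_s$ is not a point mass, since otherwise
$|\phi(t)|=|\phi(s^kt)|\to1$ for every $t$. Hence its support is unbounded.
Finally, with $H_1=\delta_0$,
\begin{equation}\label{factor}
\phi_{H_\sigma}(t)=\phi_{H_s}(t)\,\phi_{H_{\sigma/s}}(st),\qquad0<\sigma\le s<1.
\end{equation}

\begin{lemma}\label{limits}
Let $f$ be bounded, $\Psi_k\in\cP$ and $h(\Psi_k,\sigma_k)\to0$. Then $(\sigma_k)$
is bounded and $(\Psi_k)$ is tight. If $f$ is also self-decomposable, then
$\limsup\sigma_k\le1$, and $\sigma_k\to1$ implies $D(\Psi_k,\Psi_0)\to0$.
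\end{lemma}

\begin{proof}
The scales are bounded because $g_{\Psi_k,\sigma_k}\le\|f\|_\infty/\sigma_k$.
If $\mu_k\sim\Psi_k$ is independent of $Z$, then $\mu_k+\sigma_kZ$ and $\sigma_kZ$
are tight, hence so is $\mu_k$. Every subsequential limit
$(\Psi,\sigma)\in\cP\times[0,\infty)$ satisfies
\begin{equation}\label{cf}
\phi_\Psi(t)\phi(\sigma t)=\phi_{\Psi_0}(t)\phi(t).
\end{equation}
Let $f$ be self-decomposable. If $\sigma>1$, division by $\phi(t)$ gives
$\phi_{\Psi_0}(t)=\phi_\Psi(t)\phi_{H_{1/\sigma}}(\sigma t)$. This is impossible
because $\Psi_0$ has bounded support. If $\sigma=1$, then $\Psi=\Psi_0$. Weak
convergence implies convergence in $D$ by dominated convergence.
\end{proof}

For self-decomposable $f$, it therefore remains to exclude scales that are too
small. The next proof uses the trigonometric moment method of \citet{MWY}.

\begin{lemma}\label{sep}
Let $f$ be self-decomposable and fix $s\in(0,1)$. Then
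$h(\Psi,\sigma)\ge e^{-Cm}$ for all $m\ge1$, $\Psi\in\cP_m$ and $\sigma\le s$.
\end{lemma}

\begin{proof}
We first show that $H_s$ has a convolution factor $K$ which, for every $L\ge1$,
dominates $e^{-CL^2}$ times Lebesgue measure on some interval of length $L$.
If $H_s$ has a Gaussian component, take that component. Otherwise its L\'evy
density dominates a bounded integrable $q\ge0$ with $\int q>0$. Let $K$ be the
compound Poisson law with L\'evy density $q$. The function $q*q$ is continuous,
so it is at least $c$ on an interval of some length $3d$. By induction,
$q^{*2j}\ge c^jd^{j-1}$ on an interval of length $jd$. Since $K$ dominates the
measure with density $e^{-\int q}q^{*2j}/(2j)!$, the choice $j=\lceil L/d\rceil$
proves the claim.

Now $g_0=f_\sigma*\Lambda$ with $\Lambda=\Psi_0*H_\sigma$, and $K$ is a factor of
$\Lambda$ by \eqref{factor}. Take $L=\sqrt m$. Choose
$p(x)=\sum_{j=0}^ma_je^{2\pi ijx/L}$ with $\sum|a_j|^2=1$ that vanishes at the
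atoms of $\Psi$. The integral of $|p|^2$ over any interval of length $L$ is $L$.
Hence
\[
e^{-Cm}\le\int|p|^2\,d(\Lambda-\Psi)
\le(m+1)\sup_{|t|\le2\pi\sqrt m}|\phi_\Lambda(t)-\phi_\Psi(t)|.
\]
In this range
$|\phi_\Lambda(t)-\phi_\Psi(t)|\le2h(\Psi,\sigma)/|\phi(\sigma t)|
\le e^{Cm}h(\Psi,\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

(a) We localize the parameters and then use the bracketing argument of
\citet{WS}. Write $m=m_n$. By C3 there is $A\ge1$ with
$P(|X_1|>n^A)=O(n^{-3})$. We also have $g_0\le v_0$ and
$P\{g_0(X_1)<n^{-A-3},|X_1|\le n^A\}\le2n^{-3}$. By the Borel--Cantelli lemma,
eventually
\[
\max_i|X_i|\le n^A,\qquad\min_{i\ne j}|X_i-X_j|\ge2n^{-4},\qquad
\ell_n(\Psi_0,1)\ge-(A+3)n\log n.
\]

In the first step we localize $\sigma$. We always have
$\ell_n(\Psi,\sigma)\le n\log(v_0/\sigma)$. At most $m$ observations are at
distance less than $n^{-4}$ from an atom of $\Psi$. At the others,
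$g_{\Psi,\sigma}\le v_1\sigma^{\beta-1}n^{4\beta}$. As $m=o(n)$, for $\sigma\le1$
this gives
\[
\ell_n(\Psi,\sigma)\le Cn\log n+\{m-(n-m)(\beta-1)\}\log\frac1\sigma
\le Cn\log n-\frac{(\beta-1)n}2\log\frac1\sigma .
\]
So there is $A_1$ such that $\cL_n(\Psi,\sigma)\le-n$ whenever
$\sigma\notin[n^{-A_1},n^{A_1}]$. Since $h^2\le2$, the assertion holds for these
$\sigma$.

In the second step we construct envelopes. Let $\sigma\in[n^{-A_1},n^{A_1}]$ and
$g=\sum_j\alpha_jf_\sigma(\cdot-\mu_j)$. By C3 there is a constant $A_2$ such that
$f_\sigma(x-\mu)\le n^{-A-1}$ for $|x|\le n^A$ and $|\mu|>n^{A_2}$. Let $g^\circ$
be the sum of the terms of $g$ with $|\mu_j|\le n^{A_2}$. Round $\log\sigma$ down
to a multiple of $n^{-1}$, each such $\mu_j$ down to a multiple of $n^{-A_1-1}$,
and $\alpha_j$ up to a multiple of $n^{-2}$. Denoting the results by primes, put
\[
u(x)=\sum_{j:|\mu_j|\le n^{A_2}}\frac{\alpha_j'}{\sigma'}
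F_{1/n}\Big(\frac{x-\mu_j'}{\sigma'}\Big)+n^{-A-1}I(|x|\le n^A).
\]
Then $u\ge g^\circ$ everywhere, $u\ge g$ on $[-n^A,n^A]$, and
\[
\gamma:=\int(u-g)^+\le\int(u-g^\circ)\le\omega(1/n)+C/n .
\]
The functions $u$ range over a nonrandom family with at most $n^{Cm}$ members.

In the last step we apply Markov's inequality to $\prod_i\sqrt{u(X_i)/g_0(X_i)}$,
whose mean is at most $\exp\{n(\int\sqrt{ug_0}-1)\}$. A union bound shows that
eventually, for all $u$,
\[
\sum_i\log\frac{u(X_i)}{g_0(X_i)}\le2n\Big(\int\sqrt{ug_0}-1\Big)+Cm\log n .
\]
Let $\bar u=\max(u,g)$. Then $h^2(\bar u,g)\le\gamma$, so
\[
2\Big(\int\sqrt{ug_0}-1\Big)\le\gamma-h^2(\bar u,g_0)
\le2\gamma-\tfrac12h^2(g,g_0).
\]
This proves the inequality.

If $f$ is unimodal, each nonempty set $\{f>y\}$ is an interval $I_y$ whose closure
contains the mode. The set $\{F_\eta>y\}$ then has length at most
$|I_y|+C\eta(1+|I_y|)$. Integration over $0<y<v_0$ gives $\omega(\eta)\le C\eta$.

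(b) By dominated convergence $\omega(1/n)\to0$, so $h(\bar\Psi,\bar\sigma)\to0$ by
(a). By Lemma \ref{limits}, every subsequence has a further subsequence converging
to some $(\Psi,\sigma)\in\cP_m\times[0,\infty)$ that satisfies \eqref{cf}. As $G_0$
is not discrete, $\sigma>0$. Condition C1 then gives $(\Psi,\sigma)=(\Psi_0,1)$.

(c) By (a), $h^2(\bar\Psi,\bar\sigma)=O(\log^2n/n)$. For fixed $s<1$,
Lemma \ref{sep} gives $h(\bar\Psi,\bar\sigma)\ge n^{-o(1)}$ whenever
$\bar\sigma\le s$. Hence $\liminf\bar\sigma\ge1$, and Lemma \ref{limits} completes
the proof. \qed

\section{Examples}

We now prove Theorems \ref{exact} and \ref{order}. The four densities satisfy C3,
are continuous, and are strictly unimodal with mode $0$. They are also
self-decomposable. For the first three, $H_s$ is given below; for $t_\nu$, see
\citet{Halgreen} and \citet{HL}. Projecting a mixing distribution onto the sample
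range $[X_{(1)},X_{(n)}]$ does not decrease the density at any observation.
Together with the first step in Section 3.2, this reduces the maximization of
$\ell_n$ to a compact set. Thus the MLE eventually exists.

We use the following form of moment matching, in the spirit of \citet{GV}.
\begin{itemize}
\item[(M)] Given a distribution on an interval and $d$ integrable functions, some
distribution on that interval with at most $d+1$ atoms gives them the same
integrals \citep{Richter}. In particular, we can match any $d$ Taylor coefficients
of a mixture density with given scale. If two functions are holomorphic and
bounded by $M$ on $|z-x|\le\rho$ and share their first $d$ Taylor coefficients at
$x$, then by Schwarz's lemma they differ by at most $2^{1-d}M$ on
$|z-x|\le\rho/2$.
\end{itemize}

For the normal density, $H_s=N(0,1-s^2)$. For the logistic density,
$\phi(t)=\pi t/\sinh\pi t$, and $H_s$ has density
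$\sin(\pi s)/\{2\pi s(\cosh x+\cos\pi s)\}$. For the extreme-value density,
$\phi(t)=\Gamma(1-it)$, and $H_s$ is the law of $s\log U$, where
$Ee^{-\lambda U}=e^{-\lambda^s}$. Indeed $EU^{ist}=\Gamma(1-it)/\Gamma(1-ist)$.
The density of $U$ is positive and continuous on $(0,\infty)$ and asymptotic to
$cy^{-1-s}$ at infinity \citep{Zolotarev}. To treat the last two cases together,
set
\[
(S,\theta)=(\R,1)\ \text{ (logistic)},\qquad
(S,\theta)=([0,\infty),\tfrac12)\ \text{ (extreme-value)}.
\]
In both cases, for fixed $s\in(0,1)$ and $M\ge0$,
\begin{equation}\label{tail}
H_s\text{ has density at least }ce^{-|x|}\text{ on }S+[-M,M].
\end{equation}

The next proposition shows that the likelihood strictly prefers a smaller scale
as soon as enough atoms are available.

\begin{proposition}\label{gain}
Let $f$ be normal, logistic or extreme-value, and fix $0<s<s'<1$. Eventually there
is $\Psi^*\in\cP$ with at most $Cr_n$ atoms, all in $[X_{(1)},X_{(n)}]$, such that
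\[
\ell_n(\Psi^*,s)>\sup_{\Psi\in\cP,\ \sigma\ge s'}\ell_n(\Psi,\sigma)+\gamma .
\]
Here $\gamma=0$ in the normal case, and $\gamma$ is a positive constant in the
other two cases.
\end{proposition}

\begin{proof}
Eventually $\max|X_i|\le3\sqrt{\log n}$ in the normal case, and
$\max|X_i|\le3\log n$ otherwise. By self-decomposability, every mixture with scale
$\sigma\ge s'$ is a mixture with scale $s'$. So the supremum is attained by some
$g=g_{\Psi',s'}$ with $\Psi'$ supported on the sample range. Differentiating in
the direction of a point mass at $X_i$, as in \citet{Lindsay}, gives
$g(X_i)\ge f_{s'}(0)/n$.

Write $g=f_s*\Lambda$, where $\Lambda$ is the law of $\mu+s'Y$ for independent
$\mu\sim\Psi'$ and $Y\sim H_{s/s'}$. Let $\Lambda'$ be the projection of $\Lambda$
onto the sample range, and $\tilde g=f_s*\Lambda'$. Then $\tilde g(X_i)\ge g(X_i)$
for all $i$, and
\[
\tilde g(X_{(n)})-g(X_{(n)})\ge\{f_s(0)-f_s(-1)\}
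\int P(s'Y>X_{(n)}-\mu+1)\,d\Psi'(\mu),
\]
where the probability refers to $Y$ only. In the normal case the right side is at
least $n^{-C}$, while $g\le C$. In the other cases it is at least $cg(X_{(n)})$, by
\eqref{tail} and $f(y)\le e^{-y}$. So $\tilde g$ increases the log-likelihood by at
least $n^{-C}$ or $c$, respectively.

Put $\rho=\sqrt{\log n}$ in the normal case and $\rho=s$ otherwise. Then $f_s$ is
holomorphic and bounded by $n^C$ on $|\Im z|\le\rho$. Cover the sample range by
$O(r_n/\log n)$ intervals of length $\rho$, and match the first
$\lceil A\log_2n\rceil$ Taylor coefficients of $\tilde g$ at each centre. By (M)
we obtain $\Psi^*$ with $O(r_n)$ atoms and $|g_{\Psi^*,s}-\tilde g|\le2n^{C-A}$ on
the sample range. Since $\tilde g(X_i)\ge c/n$, a large constant $A$ makes the
resulting loss less than half of the gain.
\end{proof}

\subsection{Normal distribution}

We prove Theorem \ref{order} for the normal density. Sufficiency is
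Theorem \ref{general}(c). If $m_n/\log n\to\infty$, Proposition \ref{gain} shows
for each $s'\in(0,1)$ that eventually $\hat\sigma<s'$.

For necessity, suppose that $m_n\ge\epsilon\log n$ infinitely often. We use the
quadrature construction from the lower bound of \citet{WY}. Let
$k=\lfloor\epsilon\log n/m_0\rfloor$, and let $Y_k$ follow the $k$-point
Gauss--Hermite rule. Its first $2k-1$ moments are those of $N(0,1)$, and
$EY_k^{2k}\le(2k-1)!!\le\sqrt{(2k)!}$. Put $\tau=\sqrt{1-s^2}$, and let $\Psi_n$ be
the convolution of $\Psi_0$ with the law of $\tau Y_k$. Taylor's formula in $L^1$
and the bound $\|f_s^{(2k)}\|_1\le s^{-2k}\sqrt{(2k)!}$ give
\[
\|g_{\Psi_n,s}-g_0\|_1\le2\tau^{2k}(2k-1)!!\,\frac{\|f_s^{(2k)}\|_1}{(2k)!}
\le2(\tau/s)^{2k}.
\]
For fixed $s<1$ close enough to $1$, this is $O(n^{-3})$. Then
$E|e^{\cL_n(\Psi_n,s)}-1|=O(n^{-2})$, so $\cL_n(\Psi_n,s)\to0$ almost surely.
Consider the estimator equal to $(\Psi_n,s)$ when $\Psi_n\in\cP_{m_n}$ and
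$\cL_n(\Psi_n,s)\ge-1$, and to the MLE otherwise. Its scale equals $s$ infinitely
often, so (S) fails. \qed

\subsection{Logistic and extreme-value distributions}

Two lemmas show that a good fit at scale $s<1$ takes $\{1+o(1)\}r_n/s$ atoms. Both
use the conformal map $T_b(z)=\tanh\{\pi z/(4b)\}$ of the strip $|\Im z|<b$ onto
the unit disc. Since $-\int_0^\infty\log\tanh x\,dx=\pi^2/8$,
\begin{equation}\label{green}
-\int_\R\log|T_b(x)|\,dx=\pi b .
\end{equation}
The lower bound averages the logarithm of a Blaschke product. This device comes
from rational approximation \citep{Newman}.

\begin{lemma}\label{lower}
Fix $s,\epsilon\in(0,1)$. For all large $N$, if $\Psi\in\cP_m$, $\sigma\le s$ and
$h^2(\Psi,\sigma)\le1/N$, then
\[
m\ge(1-\epsilon)\frac{\log^2N}{4\pi^2s}.
\]
\end{lemma}

\begin{proof}
Let $g=g_{\Psi,\sigma}$ and $\Lambda=\Psi_0*H_\sigma$, so that
$g_0=f_\sigma*\Lambda$. The family $(H_t)_{0<t\le1}$ is tight, because $f=f_t*H_t$.
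By \eqref{factor} and \eqref{tail}, $\Lambda$ has density at least $ce^{-|x|}$ on
$S$, uniformly in $\sigma\le s$.

Fix $b>\theta\pi s$, and let $B(z)=\prod_jT_b(z-\mu_j)$, where the $\mu_j$ are the
atoms of $\Psi$. For an integer $k\in S$ with $|k|\le\log N$, put
\[
w(z)=e^{-(z-k)^2}B(z)^2,\qquad\tilde w(\zeta)=\int_\R e^{-i\zeta x}w(x+k)\,dx .
\]
The function $\tilde w$ is entire. As $|B|\le1$ on $|\Im z|\le b$, shifting the
contour to the boundary of this strip gives $|\tilde w(\zeta)|\le Ce^{-b|\Re\zeta|}$
for $|\Im\zeta|\le1$. The function $1/\phi$ is also entire. Its explicit form and
Stirling's formula give
\[
|1/\phi(\sigma\zeta)|\le C(1+|\zeta|)e^{\theta\pi s|\Re\zeta|},
\qquad|\Im\zeta|\le1.
\]
Define
\[
u(x)=\frac1{2\pi}\int_\R e^{it(x-k)}\frac{\tilde w(t)}{\phi(\sigma t)}\,dt .
\]
Fourier inversion gives $\int u(x)f_\sigma(x-\mu)\,dx=w(\mu)$. Shifting the contour
to $\Im t=\pm1$ gives $|u(x)|\le Ce^{-|x-k|}$. None of the constants depends on
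$m$, $\Psi$, $\sigma$ or $k$.

We have $\int w\,d\Psi=0$, $g_0(x)\le Ce^{-|x|}$, and
$|g-g_0|\le2\sqrt{g_0}\,|\sqrt g-\sqrt{g_0}|+(\sqrt g-\sqrt{g_0})^2$. By the
Cauchy--Schwarz inequality,
\[
ce^{-|k|}\int_k^{k+1}B^2\le\int w\,d\Lambda=\int u\,(g_0-g)
\le C(N^{-1/2}e^{-|k|/2}+N^{-1})\le CN^{-1/2}e^{-|k|/2}.
\]
Jensen's inequality now gives $-\int_k^{k+1}\log B^2\ge\frac12(\log N-|k|)-C$.
Summing over $k$ and using \eqref{green}, we obtain
\[
2\pi bm\ge-\int_\R\log B^2\ge\frac\theta2\log^2N-C\log N .
\]
Taking $b$ close to $\theta\pi s$ proves the lemma.
\end{proof}

The matching upper bound is proved in Appendix A.2.

\begin{lemma}\label{compress}
Fix $s,\epsilon\in(0,1)$. Eventually, for every $\Psi^*\in\cP$ supported on
$[X_{(1)},X_{(n)}]$ with $h^2(\Psi^*,s)\le\log^4n/n$, there is $\Psi\in\cP$ with at
most $(1+\epsilon)r_n/s$ atoms such that
$\ell_n(\Psi,s)\ge\ell_n(\Psi^*,s)-\epsilon$.
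\end{lemma}

\begin{proof}[Proof of Theorem \ref{exact}]
Work on an event of probability one on which the preceding results hold for all
rational $s,s',\epsilon$. Consider any subsequence along which
$\min\{1,r_n/m_n\}\to t\in[0,1]$, and let $(\bar\Psi,\bar\sigma)$ be as in (S).

Suppose that $t>0$. Then $m_n=O(\log^2n)$ along the subsequence, so
Theorem \ref{general}(a) gives $h^2(\bar\Psi,\bar\sigma)\le\log^4n/n$ for large $n$.
Let $0<s<t$. If $\bar\sigma\le s$ infinitely often, Lemma \ref{lower} with
$N=n/\log^4n$ gives $r_n/m_n\le s+o(1)$ for those $n$, a contradiction. With
Lemma \ref{limits} we obtain
\begin{equation}\label{sandwich}
t\le\liminf\bar\sigma\le\limsup\bar\sigma\le1 .
\end{equation}

Suppose that $t<1$, and choose $t<s<s'<1$. Take $\Psi^*$ and $\gamma$ from
Proposition \ref{gain}. Since $\cL_n(\Psi^*,s)>0$, Theorem \ref{general}(a) with
order $\lceil Cr_n\rceil$ gives $h^2(\Psi^*,s)=O(\log^3n/n)$. Apply
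Lemma \ref{compress} with $\epsilon<\gamma$ and $(1+\epsilon)t<s$. For large $n$ in
the subsequence it yields $\Psi\in\cP_{m_n}$ such that $(\Psi,s)$ has a larger
likelihood than every pair with scale at least $s'$. Thus $\hat\sigma<s'$, and so
$\limsup\hat\sigma\le t$.

In all cases $\hat\sigma\to t$ along the subsequence, which proves \eqref{limit}.
If $\limsup m_n/r_n\le1$, then \eqref{sandwich} holds along the whole sequence with
$t=1$, and Lemma \ref{limits} gives (S). Otherwise \eqref{limit} shows that the MLE
is inconsistent.
\end{proof}

\subsection{Student's $t$ distribution}

Let $A=\lim_{|x|\to\infty}|x|^{\nu+1}f(x)$. Then
$f_\sigma(x)\le A\sigma^\nu|x|^{-\nu-1}$ and $g_0(x)\sim A|x|^{-\nu-1}$. From the
factorization $\nu+x^2=(x+i\sqrt\nu)(x-i\sqrt\nu)$ we see that every
$g=g_{\Psi,\sigma}$ is holomorphic on $|\Im z|<\sigma\sqrt\nu$ and satisfies
\begin{equation}\label{harnack}
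|g(x+z)|\le2^{\nu+1}g(x),\qquad x\in\R,\ |z|\le\sigma\sqrt\nu/2 .
\end{equation}

\begin{lemma}\label{tsep}
Fix $s\in(0,1)$. Then $h^2(\Psi,\sigma)\ge c(1+m\sigma)^{-\nu}$ for all $m\ge1$,
$\Psi\in\cP_m$ and $\sigma\le s$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/4)$ with $s^\nu(1-\delta)^{-\nu-1}<1-3\delta$. There is $R_0$
such that, for $R\ge R_0$,
\[
f_\sigma(x-\mu)\le(1-3\delta)g_0(x)\qquad(R\le x\le2R,\ |\mu|\le\delta R).
\]
Put $R=R_0+4Mm\sigma$, with $M$ to be chosen, and $g=g_{\Psi,\sigma}$. We may assume
that $h^2(g,g_0)\le R^{-\nu}$. By the symmetry of $f$ and \eqref{sets},
$\Psi(|\mu|>\delta R)\le2G(|x|>\delta R)\le CR^{-\nu}$.

Let $J$ be the set of points of $[R,2R]$ at distance more than $M\sigma$ from every
atom. Its measure is at least $R/2$, so $G_0(J)\ge cR^{-\nu}$. Also
\[
G(J)\le(1-3\delta)G_0(J)+CR^{-\nu}P(|Z|>M).
\]
The constants do not depend on $M$. For a large fixed $M$ we therefore have
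$G(J)\le(1-2\delta)G_0(J)$. By \eqref{sets},
$h^2(g,g_0)\ge\delta^2G_0(J)\ge cR^{-\nu}$.
\end{proof}

Combining this with Theorem \ref{general}(a) would lose a logarithmic factor. The
next lemma, proved in Appendix A.3, avoids the loss. It places no restriction on
the number of atoms.

\begin{lemma}\label{tlik}
Eventually, for all $\Psi\in\cP$ and all $\sigma>0$,
\[
\cL_n(\Psi,\sigma)\le-\frac n4h^2(\Psi,\sigma)
+Cr_n\min(\sigma,1)^{-\nu/(\nu+1)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{order} for $t_\nu$]
Let $m_n=o(r_n)$, and let $(\bar\Psi,\bar\sigma)$ be as in (S).
Theorem \ref{general}(a) gives $h(\bar\Psi,\bar\sigma)\to0$. Suppose that
$\bar\sigma\le s<1$ along a subsequence. Lemma \ref{tsep} forces
$m_n\bar\sigma\to\infty$ along it. Since $r_n/n=r_n^{-\nu}$, Lemmas \ref{tsep} and
\ref{tlik} then give
\[
c(m_n\bar\sigma)^{-\nu}\le h^2(\bar\Psi,\bar\sigma)\le C(r_n\bar\sigma)^{-\nu},
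\]
contrary to $m_n=o(r_n)$. So (S) follows from Lemma \ref{limits}.

The other two assertions come from one construction. Let $s\in(0,1)$,
$0<\kappa\le1\le K$ and $R=\kappa r_n$. In this construction $c$ and $C$ do not
depend on $s$, $\kappa$ or $K$. Put
$\varepsilon(x)=(1+|x|)^{\nu+1}/(2^{\nu+2}n)$, which is at most $1/2$ on $[-R,R]$.
Cover $[-R,R]$ by adjacent intervals $J$ of length $s\sqrt\nu/2$, with centres
$x_J$. Apply (M) to $g_0=f_s*(\Psi_0*H_s)$. Match the mixing mass of
$[-\sqrt R,\sqrt R]$ and, at each $x_J$, the first
$\lceil C\log\{Cr_n/(1+|x_J|)\}\rceil$ Taylor coefficients. For large $n$ this
gives a nonrandom $\Psi_1$ with at most $Cs^{-1}\kappa\log(2/\kappa)r_n$ atoms.

Since $g_{\Psi_1,s}(x_J)=g_0(x_J)$, \eqref{harnack} and (M) give
$g_{\Psi_1,s}\ge(1-\varepsilon)g_0$ on $[-R,R]$. The matched mass tends to one.
Hence, uniformly in $|x|>R$ and for large $n$,
\[
g_{\Psi_1,s}(x)\ge\{1-o(1)\}s^\nu g_0(x)\ge s^{2\nu}g_0(x).
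\]
Let $N(y)=\#\{i:|X_i|>yr_n\}$. Bernstein's inequality and the Borel--Cantelli lemma
show that $N(y)/r_n\to2A\nu^{-1}y^{-\nu}$ almost surely for fixed $y>0$. As
$\varepsilon g_0\le C/n$, they also show that eventually
$\sum_{|X_i|\le R}\varepsilon(X_i)\le CR$. Define
\[
\Psi=\frac{\Psi_1+n^{-1}\sum_{|X_i|>Kr_n}\delta_{X_i}}{1+N(K)/n}.
\]
The denominator lowers the log-likelihood by at most $N(K)$. If $|X_i|>Kr_n$, then
$f_s(0)/\{ng_0(X_i)\}\ge cK^{\nu+1}/s$. Eventually, therefore, $\Psi$ has at most
$C\{s^{-1}\kappa\log(2/\kappa)+K^{-\nu}\}r_n$ atoms, and
\begin{equation}\label{tgain}
\cL_n(\Psi,s)\ge N(K)\log\frac{cK^{\nu+1}}s
-2\nu\{N(\kappa)-N(K)\}\log\frac1s-C\kappa r_n .
\end{equation}

Suppose that $m_n\ge\epsilon r_n$ infinitely often. Choose $K$ large, then $\kappa$
small, and then $s\in(1/2,1)$ close to $1$. Eventually $\Psi$ has at most
$\epsilon r_n$ atoms and the right side of \eqref{tgain} is positive. So (S) fails,
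as in Section 4.1.

Finally, suppose that $m_n/r_n\to\infty$, and fix $s'\in(0,1)$. By
Lemma \ref{tlik}, eventually $\cL_n\le C_{s'}r_n$ on $\cP\times[s',\infty)$. Take
$\kappa=K=1$, and $s$ so small that the right side of \eqref{tgain} eventually
exceeds $C_{s'}r_n$. Since $\Psi\in\cP_{m_n}$ for large $n$, eventually
$\hat\sigma<s'$.
\end{proof}

\section{Summary and discussion}

The consistency theorem of \citet{Liu} extends to orders that grow with the sample
size, so for their four densities no bound on the true order is needed. For each
of these densities we have given a necessary and sufficient growth condition. Far
above the threshold the estimated scale tends to zero. For logistic and
extreme-value components, \eqref{limit} describes the whole transition.

For normal and $t$ components with $m_n$ of exact order $r_n$, we have shown that
(S) fails, but we have not determined whether the exact maximizer is consistent.
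All results are univariate, concern a fixed true parameter, and give only the
leading term of the threshold. In particular, $\log^2n/(4\pi^2)$ is not a rule for
choosing the order at moderate sample sizes.

\section*{A. Appendix}

\subsection*{A.1. A quadrature lemma}

The construction below is Gauss quadrature for rational functions. The use of
Blaschke products for quadrature in Hardy spaces is classical; see
\citet{Andersson}. We need positive weights and the exact leading constant.

\begin{lemma}\label{quad}
Fix $b,\epsilon>0$. There are $L\ge1$ and $C$ with the following property. For
every $\eta\in(0,1]$ and every finite measure $\Lambda$ on $[0,L]$, there is a
nonnegative measure $\Lambda'$ on $[0,L]$ with at most
$(1+\epsilon)L(2\pi b)^{-1}\log(1/\eta)+C$ atoms such that
\[
\Big|\int F\,d(\Lambda'-\Lambda)\Big|
\le\eta\,\Lambda([0,L])\sup_{|\Im z|<b}|e^{-z^2}F(z)|
\]
for all $F$ holomorphic on $|\Im z|<b$ for which the supremum is finite.
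\end{lemma}

\begin{proof}
Let $\rho\ge L$, and let $y_1,\ldots,y_d$ be the multiples of $1/\rho$ in
$[-\sqrt L,L+\sqrt L]$. Thus $d\le\rho(L+2\sqrt L)+1$. Put
$B(z)=\prod_jT_b(z-y_j)$. The function $-\log|T_b(x)|$ is positive and decreases in
$|x|$. Hence, for $x\in[0,L]$,
\[
-\log|B(x)|\ge-2\sum_{1\le j\le\rho\sqrt L}\log T_b(j/\rho)\ge\rho\Gamma_L,
\qquad\Gamma_L=-2\int_{1/L}^{\sqrt L}\log T_b .
\]
By \eqref{green} we can fix $L$ so large that
$(L+2\sqrt L)/\Gamma_L\le(1+\epsilon)L/(\pi b)$.

In the variable $\zeta=T_b(z)$, $B$ is the Blaschke product with zeros
$\zeta_j=T_b(y_j)$. In the Hardy space $\mathcal H^2$ of the disc, the orthogonal
complement of $B\mathcal H^2$ is
\[
V=\Big\{p(\zeta)\Big/\prod_j(1-\zeta_j\zeta):\ p\text{ a polynomial of degree}<d\Big\}.
\]
It contains the constants, because one $\zeta_j$ is $0$. Let
$d\Lambda_1=e^{x^2}d\Lambda$. Apply Gauss quadrature in $\zeta$ to the positive
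measure $\prod_j(1-\zeta_j\zeta)^{-1}d\Lambda_1$. This yields a nonnegative
$\Lambda_1'$ on $[0,L]$ with at most $\lceil d/2\rceil$ atoms that agrees with
$\Lambda_1$ on $V$. In particular, the two measures have the same mass. Set
$d\Lambda'=e^{-x^2}d\Lambda_1'$.

Suppose that $|e^{-z^2}F(z)|\le1$ on the strip. Write $e^{-z^2}F=F_0+BQ$ with
$F_0\in V$ and $\|Q\|_{\mathcal H^2}\le1$. On $[0,L]$ we have
$|Q|\le\{1-T_b(L)^2\}^{-1/2}$. Therefore
\[
\Big|\int F\,d(\Lambda'-\Lambda)\Big|
=\Big|\int BQ\,d(\Lambda_1'-\Lambda_1)\Big|
\le Ce^{-\rho\Gamma_L}\Lambda([0,L]).
\]
Take $\rho=\Gamma_L^{-1}\log(1/\eta)+C'$ with a large constant $C'$.
\end{proof}

\subsection*{A.2. Proof of Lemma \ref{compress}}

It suffices to take $\epsilon<1/3$ and obtain a loss $o(1)$ with at most
$(1+C_0\epsilon)r_n/s$ atoms, where $C_0$ is absolute. In this proof $\lesssim$
denotes inequality up to a factor $C(\log n)^C$. Let
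\[
p(x)=n^{-1}+e^{-|x|}I(x\in S),\qquad\mathcal I=[-5\log n,5\log n],
\]
and let $G_n$ be the empirical measure. Eventually $\max|X_i|\le3\log n$, and
\[
\big|\sqrt{G_n(J)}-\sqrt{G_0(J)}\big|\le C\sqrt{\log n/n}
\quad\text{for all intervals }J.
\]
For the latter, apply Bernstein's inequality to the $O(n^2)$ intervals whose
endpoints are $j/n$-quantiles of $G_0$, and bracket $J$ between two of them.

\emph{Step 1: a lower bound on the density.}
Let $\Pi$ put mass $n^{-1-\epsilon}$ on each integer in $\mathcal I$, and set
$g=f_s*(\Psi^*+\Pi)$. Then $h(g,g_0)\lesssim n^{-1/2}$. By \eqref{sets}, for all
intervals $J$,
\begin{equation}\label{intervals}
\big|\sqrt{G(J)}-\sqrt{G_0(J)}\big|+\big|\sqrt{G(J)}-\sqrt{G_n(J)}\big|
\lesssim n^{-1/2}.
\end{equation}
Both densities satisfy $f'\ge-f$, so $G([x-1,x])\le Cg(x)$. For $x\in S$ it follows
that $e^{-|x|}\le CG_0([x-1,x])\lesssim g(x)+n^{-1}$. Also $g\ge cn^{-1-\epsilon}$ on
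$\mathcal I$. Finally, $|f'|\le Cf\log n+n^{-2}$ for large $n$; in the extreme-value
case, distinguish whether $e^{-x}\le3\log n$ or not. Thus
\begin{equation}\label{floor}
n^{-1}\le p\lesssim n^\epsilon g\quad\text{and}\quad|g'|\le Cg\log n
\qquad\text{on }\mathcal I.
\end{equation}

\emph{Step 2: quadrature.}
Let $b=(1-\epsilon)\theta\pi s$. Take $L$ from Lemma \ref{quad} and put
$I_k=[kL,(k+1)L)$. For each $k$ with $\Psi^*(I_k)>0$, apply that lemma, after
translation, to the restriction of $\Psi^*$ to $I_k$ with accuracy
\[
\eta_k=\begin{cases}n^{-2},&|kL|\le\epsilon\log n,\\
n^{-3\epsilon}\{np(kL)\}^{-1/2},&|kL|>\epsilon\log n.\end{cases}
\]
Let $\Psi'$ be the sum of the resulting measures. Only indices with
$|kL|\le3\log n+L$ occur, and
$\sum_{k\in\mathbb Z}L\log\{np(kL)\}=\{\theta+o(1)\}\log^2n$. Hence the number of
atoms of $\Psi'+\Pi$ is at most
\[
\frac{1+\epsilon}{2\pi b}\Big\{\frac\theta2+22\epsilon+o(1)\Big\}\log^2n+O(\log n)
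\le(1+C_0\epsilon)\frac{r_n}s .
\]

\emph{Step 3: the error in the density.}
Let $\Delta=f_s*(\Psi'-\Psi^*)$ and
\[
W(y)=\sup_{|\Im z|<b}|e^{-z^2}|\,\{|f_s(y-z)|+|f_s'(y-z)|\}.
\]
By Lemma \ref{quad},
\begin{equation}\label{err}
|\Delta(x)|+|\Delta'(x)|\le2\sum_k\eta_k\Psi^*(I_k)W(x-kL).
\end{equation}
In the logistic case $f(z)=\{2\cosh(z/2)\}^{-2}$. In the extreme-value case
$|f(x+iy)|=\exp(-x-e^{-x}\cos y)$. Since $b/s<\theta\pi$, these formulas and
Cauchy's estimate give $W(y)\le Ce^{-|y|}$ in both cases. In the extreme-value case
they also give $W(y)\le Ce^{y/\epsilon}$.

Let $|kL|>\epsilon\log n$. By \eqref{intervals},
\[
\Psi^*(I_k)\le CG(I_k)\lesssim G_0(I_k)+n^{-1}\le Cp(kL).
\]
Moreover, $\sqrt{p(kL)}\,W(x-kL)\le C\sqrt{p(x)}$ for all $x$. If $x\in S$, this
follows from $p(kL)\le e^{|x-kL|}p(x)$. If $x\notin S$ and $k<0$, then $p(kL)=p(x)$.
If $x\notin S$ and $k>0$, then $W(x-kL)\le C/n$.

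The remaining indices contribute $O(n^{-2})$ to \eqref{err}, which has $O(\log n)$
terms. So $|\Delta|+|\Delta'|\lesssim n^{-3\epsilon}\sqrt{p/n}$. By \eqref{floor},
the function $\psi=\Delta/g$ satisfies
\begin{equation}\label{psi}
|\psi|+|\psi'|\lesssim n^{-5\epsilon/2}(ng)^{-1/2}\lesssim n^{-2\epsilon}
\qquad\text{on }\mathcal I.
\end{equation}
It also follows from \eqref{err} that
$\int_{\R\setminus\mathcal I}|\Delta|\le Cn^{-2}$.

\emph{Step 4: the error in the likelihood.}
Partition $\mathcal I$ into $O(\log^2n)$ intervals $J$ of length at most $1/\log n$.
By \eqref{floor}, $g$ is within a constant factor of $g_J=\inf_Jg$ on $J$, and
$1\lesssim n^{1+\epsilon}g_J$. For every subinterval $J'\subset J$,
\eqref{intervals} gives
\[
n|G_n(J')-G(J')|\lesssim\sqrt{ng_J}+1\lesssim n^{\epsilon/2}\sqrt{ng_J},\qquad
nG_n(J)\lesssim n^{1+\epsilon}g_J .
\]
Use \eqref{psi}, integrate by parts on each $J$ for the first bound below, and sum
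over $J$. We obtain
\[
n\Big|\int_{\mathcal I}\psi\,d(G_n-G)\Big|\lesssim n^{-2\epsilon},\qquad
n\int\psi^2\,dG_n\lesssim n^{-4\epsilon}.
\]
Let $\Psi$ be $\Psi'+\Pi$ divided by its mass $M=1+\Pi(\R)+\int\Delta$. Then
$g_{\Psi,s}=g(1+\psi)/M$ and $g\ge g_{\Psi^*,s}$. Since $\log M\le M-1$, and
$\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\ell_n(\Psi,s)-\ell_n(\Psi^*,s)\ge
n\int_{\mathcal I}\psi\,d(G_n-G)-n\int\psi^2\,dG_n
-n\Pi(\R)-n\int_{\R\setminus\mathcal I}|\Delta| .
\]
Each term on the right tends to zero, uniformly in $\Psi^*$. \qed

\subsection*{A.3. Proof of Lemma \ref{tlik}}

Let $\tau\in(0,1]$, and consider all $g=g_{\Psi,\sigma}$ with $\Psi\in\cP$ and
$\sigma\ge\tau$. Constants in this proof do not depend on $\tau$. We first replace
the sample by a Poisson process with intensity $q=ng_0$.

Partition $\R$ into cells $J_k=[k\rho,(k+1)\rho)$, where $\rho=\tau\sqrt\nu/2$. For
a cell $J$, let $\lambda=\int_Jq$, and let $N$ be the number of points in $J$. For a
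positive function $u$ on $J$, put
\[
Y(u)=\sum_{X_i\in J}\log\frac{u(X_i)}{q(X_i)}-\int_J(u-q),\qquad
d^2(u)=\int_J(\sqrt u-\sqrt q)^2 .
\]
The Poisson exponential formula gives $Ee^{Y(u)/2}=e^{-d^2(u)/2}$. Set
$V_J(g)=Y(ng)+d^2(ng)/4$. When the process has exactly $n$ points,
\[
\sum_JV_J(g)=\cL_n(\Psi,\sigma)+\frac n4h^2(\Psi,\sigma).
\]
Let $a=1/(2\nu+2)$ and $\vartheta=\nu a<1/2$. We construct $Z_J\ge0$, depending only
on the points in $J$, such that
\begin{equation}\label{cell}
\sup_gV_J(g)\le Z_J,\qquad
\log Ee^{\vartheta Z_J}\le C\min(\lambda^{1-\vartheta},\lambda^a).
\end{equation}

Suppose first that $\lambda\le1$, and let $y=G(J)/G_0(J)$. By \eqref{harnack},
$g/g_0\le Cy$ on $J$. Also $d^2(ng)\le\lambda(y+1)$. Maximizing over $y$ gives
\[
V_J(g)\le N\log(Cy)-\tfrac34\lambda y+\tfrac54\lambda
\le N\log(CN/\lambda)+2\lambda=:Z_J,
\]
with $0\log0=0$. Then \eqref{cell} holds, because
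\[
Ee^{\vartheta Z_J}\le1+\sum_{j\ge1}
\frac{\lambda^{(1-\vartheta)j}(Cj)^{\vartheta j}}{j!}\le1+C\lambda^{1-\vartheta}.
\]

Suppose next that $\lambda>1$, and let $x_J$ be the centre of $J$. If
$j-1\le nG(J)<j$, then by \eqref{harnack} all Taylor coefficients of
$y\mapsto n\rho\,g(x_J+\rho y)$ at $0$ are at most $Cj$ in absolute value. Truncate
the series at degree $\lceil C\log(1+j)\rceil$, round the coefficients to multiples
of $1/8$, add $1/2$, and divide by $\rho$. Since $|y|\le1/2$ on $J$, this gives a
polynomial $u$ with $0\le u-ng\le1/\rho$ on $J$. The polynomials so obtained form a
nonrandom set $\mathcal U_j$ with at most $\exp\{C\log^2(1+j)\}$ members.

We have $Y(ng)\le Y(u)+1$ and $d^2(ng)\le2d^2(u)+2$. So $V_J(g)\le Z_J$ if we define
\[
e^{Z_J/2}=1+\sum_{j\ge1}\sum_{u\in\mathcal U_j}
\exp\{Y(u)/2+d^2(u)/4+3/4\}.
\]
If $u\in\mathcal U_j$ and $j-1\ge4\lambda$, then
$d^2(u)\ge(\sqrt{j-1}-\sqrt\lambda)^2\ge(j-1)/4$. Therefore
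\[
Ee^{Z_J/2}=1+e^{3/4}\sum_{j\ge1}\sum_{u\in\mathcal U_j}e^{-d^2(u)/4}
\le\exp\{C\log^2(1+\lambda)\}\le\exp(C\lambda^a),
\]
and \eqref{cell} follows.

Put $R=r_n\tau^{-\nu/(\nu+1)}$. For the cell $J_k$ we have
$\lambda\le C\{R/(1+|k|)\}^{\nu+1}$. Since $a(\nu+1)=1/2$ and
$(1-\vartheta)(\nu+1)=1+\nu/2$, the right sides of \eqref{cell} sum to at most $CR$.
The $Z_J$ are independent, so Markov's inequality gives
$P(\sum_JZ_J>C'R)\le e^{-R}$ for a large constant $C'$.

The process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and
given this event its points are distributed as our sample. Hence, outside an event
of probability at most $3\sqrt n\,e^{-R}$,
\[
\cL_n(\Psi,\sigma)+\frac n4h^2(\Psi,\sigma)\le C'r_n\tau^{-\nu/(\nu+1)}
\quad\text{for all }\Psi\in\cP,\ \sigma\ge\tau .
\]
These probabilities are summable over $n\ge1$ and $\tau\in\{1,1/2,1/4,\ldots\}$.
Apply the Borel--Cantelli lemma, and for each $\sigma$ use the largest such
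$\tau\le\sigma$. \qed

\begin{thebibliography}{99}
\bibitem[Andersson(1980)]{Andersson} Andersson, J.-E. (1980). Optimal quadrature of
$H^p$ functions. \emph{Math. Z.} 172, 55--62.

\bibitem[Bariletto et al.(2026)]{BLRH} Bariletto, N., Le, D., Rinaldo, A., Ho, N.
(2026). Convergence rates for latent mixing measures in infinite homoscedastic
location-scale mixture models. arXiv:2605.06845.

\bibitem[Bui(2026)]{Bui} Bui, Q. D. (2026). Sharp dimension-dependent rates for
Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

\bibitem[Chen(2017)]{Chen} Chen, J. (2017). Consistency of the MLE under mixture
models. \emph{Statist. Sci.} 32, 47--63.

\bibitem[Coretto and Hennig(2025)]{CH} Coretto, P., Hennig, C. (2025). Consistency
for constrained maximum likelihood estimation and clustering based on mixtures of
elliptically-symmetric distributions under general data generating processes.
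\emph{J. Multivariate Anal.} 209, 105446.

\bibitem[Ghosal and van der Vaart(2001)]{GV} Ghosal, S., van der Vaart, A. W.
(2001). Entropies and rates of convergence for maximum likelihood and Bayes
estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

\bibitem[Halgreen(1979)]{Halgreen} Halgreen, C. (1979). Self-decomposability of the
generalized inverse Gaussian and hyperbolic distributions.
\emph{Z. Wahrsch. Verw. Gebiete} 47, 13--17.

\bibitem[Heyde and Leonenko(2005)]{HL} Heyde, C. C., Leonenko, N. N. (2005). Student
processes. \emph{Adv. Appl. Probab.} 37, 342--365.

\bibitem[Kiefer and Wolfowitz(1956)]{KW} Kiefer, J., Wolfowitz, J. (1956).
Consistency of the maximum likelihood estimator in the presence of infinitely many
incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

\bibitem[Lindsay(1983)]{Lindsay} Lindsay, B. G. (1983). The geometry of mixture
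likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.

\bibitem[Liu et al.(2025)]{Liu} Liu, G., Li, P., Liu, Y., Pu, X. (2025). On
consistency of the MLE under finite mixtures of location-scale distributions with a
structural parameter. arXiv:2507.13764.

\bibitem[Ma et al.(2024)]{MWY} Ma, Y., Wu, Y., Yang, P. (2024). On the best
approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[Newman(1964)]{Newman} Newman, D. J. (1964). Rational approximation to
$|x|$. \emph{Michigan Math. J.} 11, 11--14.

\bibitem[Polyanskiy and Wu(2020)]{PW} Polyanskiy, Y., Wu, Y. (2020).
Self-regularizing property of nonparametric maximum likelihood estimator in mixture
models. arXiv:2008.08244.

\bibitem[Redner(1981)]{Redner} Redner, R. (1981). Note on the consistency of the
maximum likelihood estimate for nonidentifiable distributions.
\emph{Ann. Statist.} 9, 225--228.

\bibitem[Richter(1957)]{Richter} Richter, H. (1957). Parameterfreie Absch\"atzung
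und Realisierung von Erwartungswerten.
\emph{Bl. Deutsch. Ges. Versicherungsmath.} 3, 147--162.

\bibitem[Sato(1999)]{Sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely
Divisible Distributions}. Cambridge University Press.

\bibitem[Tanaka(2009)]{Tanaka} Tanaka, K. (2009). Strong consistency of the maximum
likelihood estimator for finite mixtures of location-scale distributions when
penalty is imposed on the ratios of the scale parameters.
\emph{Scand. J. Statist.} 36, 171--184.

\bibitem[Tanaka and Takemura(2006)]{TT} Tanaka, K., Takemura, A. (2006). Strong
consistency of the maximum likelihood estimator for finite mixtures of
location-scale distributions when the scale parameters are exponentially small.
\emph{Bernoulli} 12, 1003--1017.

\bibitem[Wong and Shen(1995)]{WS} Wong, W. H., Shen, X. (1995). Probability
inequalities for likelihood ratios and convergence rates of sieve MLEs.
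\emph{Ann. Statist.} 23, 339--362.

\bibitem[Wu and Yang(2020)]{WY} Wu, Y., Yang, P. (2020). Optimal estimation of
Gaussian mixtures via denoised method of moments.
\emph{Ann. Statist.} 48, 1981--2007.

\bibitem[Zolotarev(1986)]{Zolotarev} Zolotarev, V. M. (1986).
\emph{One-dimensional Stable Distributions}. American Mathematical Society.
\end{thebibliography}

\end{document}
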